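# A SHORT PROOF OF LINEAR CONVERGENCE OF AN INERTIAL PROJECTION METHOD FOR STRONGLY PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Nwokoye, Okeke and Shehu that their relaxed inertial projection method converges $R$-linearly for strongly pseudomonotone, Lipschitz continuous operators on a real Hilbert space. The proof covers their whole parameter range and all starting points. In this range the extrapolated point is a convex combination of two points already computed, so the inertial term is handled by the triangle inequality alone. The resulting convergence factor is smaller than the original one and does not depend on the inertial parameter.

**Keywords.** Inertial projection method; Linear convergence; Strongly pseudomonotone operator; Variational inequality.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, $C\subseteq H$ a nonempty closed convex set, and $A:H\to H$ a mapping. The variational inequality $VI(A,C)$ asks for a point $x^*\in C$ with
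$$\langle Ax^*,y-x^*\rangle\ge 0,\quad \forall y\in C. \tag{1.1}$$
Suppose that $A$ is $\eta$-strongly pseudomonotone and $L$-Lipschitz continuous on $H$. For a step size $0<\lambda<2\eta/L^2$, write
$$q:=\lambda(2\eta-\lambda L^2)>0,\qquad \xi:=\frac1{\sqrt{1+q}}\in(0,1). \tag{1.2}$$

Khanh and Vuong [1] showed that a projected gradient step $x\mapsto P_C(x-\lambda Ax)$ multiplies the distance to $x^*$ by at most $\xi$. Nwokoye, Okeke and Shehu [2] added relaxation and inertia to this step: given $x_0,x_1\in H$,
$$\begin{cases} y_n=x_n+\delta(x_n-x_{n-1}),\\ x_{n+1}=(1-\gamma)x_n+\gamma P_C(y_n-\lambda Ay_n),\quad n\ge1.\end{cases} \tag{1.3}$$
Their main result [2, Theorem 3.1] is that $\{x_n\}$ converges $R$-linearly when $0<\gamma<\frac12$ and $0<\delta<q$. Its proof expands $\|y_n-x^*\|^2$ and $\|x_{n+1}-x^*\|^2$ by Hilbert space identities and compares coefficients to show that the energy $\|x_n-x^*\|^2+\|x_n-x_{n-1}\|^2$ decays geometrically.

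Cortild and Peypouquet [3, Theorem 2.2] analyzed a more general inertial iteration for quasi-contractions, also through squared distances. Together with the estimate of [1], their theorem applies to (1.3) when $x_0=x_1$. The condition $\gamma(1+\delta)<1$, which is central below, appears in [3, Section 3.1].

The closest argument to ours is that of Yao, Jolaoso and Shehu [4]. They treated strongly monotone quasi-variational inequalities by a scheme which, for constant parameters and a fixed set $C$, is (1.3) with the particular choice $\delta=(1-2\gamma)/\gamma$. They observed that the extrapolated point is then a convex combination [4, (16)], and went on to expand and estimate a sum of two squared distances. Rewriting momentum as averaging is also a familiar device in optimization; see, e.g., [5].

The obvious way to avoid squared distances does not recover the theorem of [2].

**Example 1.1.** Put $e_n=\|x_n-x^*\|$. Using $\|y_n-x^*\|\le(1+\delta)e_n+\delta e_{n-1}$ in (1.3) gives
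$$e_{n+1}\le\bigl(1-\gamma+\gamma\xi(1+\delta)\bigr)e_n+\gamma\xi\delta\, e_{n-1}.$$
The coefficients have sum less than $1$ only if $\delta<\frac12(\sqrt{1+q}-1)$. For $\eta=L=\lambda=1$ this requires $\delta<\frac12(\sqrt2-1)\approx0.207$, whereas [2] allows every $\delta\in(0,1)$.

Our aim is to show that the triangle inequality nevertheless suffices. The hypotheses of [2] force $\gamma(1+\delta)<1$, so $x_{n+1}$ and $y_{n+1}$ both lie on the segment from $x_n$ to $P_C(y_n-\lambda Ay_n)$. Hence the larger of the distances from $x_n$ and $y_n$ to $x^*$ contracts at every step. The one-step estimate, which we prove in full, is due to [1], and a special case of the segment identity is in [4]. What we add is the use of this identity on the whole parameter range, with a maximum of two distances in place of a quadratic energy.

## 2. PRELIMINARIES

**Definition 2.1.** Let $\eta,L>0$. A mapping $A:H\to H$ is

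- (a) *$\eta$-strongly pseudomonotone* on $H$ if, for all $x,y\in H$, $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge\eta\|x-y\|^2$;
- (b) *$L$-Lipschitz continuous* on $H$ if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.

**Remark 2.1.** Under (a) and (b), $VI(A,C)$ has exactly one solution (see [6] and [7, Theorem 2.1]). As in [2], we take this standard fact as given. It serves only to supply the point $x^*$.

**Definition 2.2.** For $z\in H$, the *metric projection* $P_Cz$ is the point of $C$ nearest to $z$. It satisfies (see [8])
$$\langle z-P_Cz,\;P_Cz-c\rangle\ge0,\quad\forall c\in C. \tag{2.1}$$

**Definition 2.3.** A sequence $\{x_n\}$ converges *$R$-linearly* to $x^*$ if $\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}<1$.

## 3. MAIN RESULTS

The following is [2, Theorem 3.1], with a new error bound.

**Theorem 3.1.** *Let $A$ be $\eta$-strongly pseudomonotone and $L$-Lipschitz continuous on $H$, and let $x^*$ be the solution of $VI(A,C)$. Let $0<\gamma<\frac12$, $0<\lambda<2\eta/L^2$ and $0<\delta<q$, with $q$ and $\xi$ as in (1.2). For any $x_0,x_1\in H$, the sequences generated by (1.3) satisfy*
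$$r_{n+1}\le\rho\, r_n,\quad\forall n\ge1, \tag{3.1}$$
*where*
$$r_n:=\max\{\|x_n-x^*\|,\|y_n-x^*\|\},\qquad \rho:=1-\gamma(1-\xi)\in(0,1).$$
*In particular, $\|x_n-x^*\|\le\rho^{n-1}r_1$, and $\{x_n\}$ converges $R$-linearly to $x^*$.*

*Proof.* We may assume that $H\ne\{0\}$. Put $w_n:=P_C(y_n-\lambda Ay_n)$ and $\beta:=\gamma(1+\delta)$.

*Step 1: $\|w_n-x^*\|\le\xi\|y_n-x^*\|$.* Let $u=y_n-w_n$ and $v=w_n-x^*$. Since $w_n\in C$, (1.1) gives $\langle Ax^*,v\rangle\ge0$, and so $\langle Aw_n,v\rangle\ge\eta\|v\|^2$. By (2.1) with $c=x^*$ and Lipschitz continuity,
$$\langle u,v\rangle\ge\lambda\langle Ay_n,v\rangle\ge\lambda\eta\|v\|^2-\lambda L\|u\|\|v\|.$$
Therefore
$$\|y_n-x^*\|^2=\|u\|^2+2\langle u,v\rangle+\|v\|^2\ge(\|u\|-\lambda L\|v\|)^2+(1+q)\|v\|^2\ge\xi^{-2}\|v\|^2.$$

*Step 2: $\gamma\le\beta\le1$.* Choose a unit vector $e$ with $\langle A0,e\rangle\ge0$. For every $s>0$, strong pseudomonotonicity and Lipschitz continuity give
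$$\eta s\le\langle A(se),e\rangle\le\|A0\|+Ls,$$
so $\eta\le L$. Thus $0<\delta<q\le\lambda L(2-\lambda L)\le1$, and $\gamma<\beta<2\gamma<1$.

*Step 3: contraction.* By (1.3), $x_{n+1}-x_n=\gamma(w_n-x_n)$ and $y_{n+1}-x_n=(1+\delta)(x_{n+1}-x_n)$. That is,
$$x_{n+1}=(1-\gamma)x_n+\gamma w_n,\qquad y_{n+1}=(1-\beta)x_n+\beta w_n.$$
For any $t\in[\gamma,1]$, the triangle inequality and Step 1 give
$$\|(1-t)x_n+tw_n-x^*\|\le(1-t)r_n+t\xi r_n\le\rho\, r_n.$$
Taking $t=\gamma$ and $t=\beta$ proves (3.1). $\square$

The same argument gives a range of $\gamma$ and $\delta$ that does not involve $\eta$, $L$ or $\lambda$.

**Corollary 3.1.** *Let $A$ be $\eta$-strongly pseudomonotone (for instance, $\eta$-strongly monotone) and $L$-Lipschitz continuous on $H$, and let $0<\lambda<2\eta/L^2$. Then the conclusions of Theorem 3.1 hold whenever $\gamma>0$, $\delta\ge0$ and $\gamma(1+\delta)\le1$.*

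*Proof.* The claim of Step 2 now holds by assumption, and Steps 1 and 3 need nothing else about $\gamma$ and $\delta$. $\square$

**Remark 3.1.** Step 1 is in substance the estimate of [1], which is also the first part of the proof in [2]. The simplification is Step 3. It replaces the identities, the energy and the coefficient comparison in [2, (3.6)–(3.10)], and it uses no inner product. Step 2 is not an extra cost relative to [2]. The coefficient inequality stated after (3.10) there is equivalent to $\gamma\xi^2(\delta^2-1)<1-\gamma$, and so it too relies on an upper bound for $\delta$, such as the one in Step 2.

**Remark 3.2.** Under the hypotheses of Theorem 3.1, the squared error decays with factor $\rho^2$, and
$$\rho^2=(1-\gamma+\gamma\xi)^2<1-\gamma+\gamma\xi^2<1-\gamma+\gamma\xi^2(1+\delta),$$
where the first inequality is the strict convexity of the square. The middle expression is the factor given by [3, Theorem 2.2], and the last is the factor obtained in [2].
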